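# Sharp Generalization Bounds for a Shallow Transformer with Bounded Drift and Bounded Mean-Square Token Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the generalization bound of Mwigo & Dasgupta (2026) can be improved. The setting is theirs: a one-layer Transformer with mean pooling, input dimension equal to the (large) width $m$, weights within a fixed distance of LeCun initialization, and length-$T$ inputs with $\|X\|_F\le\sqrt T$. We prove three results. (a) We compute the **worst-case Rademacher complexity up to constant factors**, for every $T$ and every sample size $N$, with high probability over the initialization. It has order $N^{-1/2}$ until $T\asymp(m\log m)^{2/3}$, and then grows polynomially in $T$ through three further regimes. (b) For $T\le m^{3/2}$, the same expression, capped at one, is the **minimax excess risk** for the worst bounded Lipschitz loss. (c) For $T\le m$, **gradient descent itself overfits** beyond the threshold, up to logarithms. With constant probability and small enough steps, it fits $\widetilde\Omega(T^3/m^2)$ labels, each a large common offset plus pure $\pm1$ noise, while its drift tends to zero. This sample size is optimal up to logarithms.

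## 1 Introduction

A common explanation for the generalization of wide networks is that their weights barely move during training. Mwigo & Dasgupta (2026) develop this explanation for a shallow Transformer. They bound the Rademacher complexity of a ball around the initialization and combine the bound with the convergence theorem of Wu et al. (2023). At LeCun initialization, the leading factor of their complexity bound has order
$$m^2\sqrt{T\log(NT)/N}.\tag{1}$$

Other norm-based bounds for attention grow logarithmically with $T$ or not at all. One might therefore expect a better analysis to reduce (1) to $N^{-1/2}$. We show that this is possible only for short sequences.

The reason lies in a particular combination of assumptions. Mwigo and Dasgupta bound the *mean* squared token norm, and their model *averages* over all queries. One token may then have norm about $\sqrt T$. A unit of drift changes the attention matrix by about $m^{-1/2}$, so a query of norm $q$ can give that token a score of about $q\sqrt{T/m}$. The token captures the attention of the query once this score exceeds $\log T$. A fraction $q^{-2}$ of the tokens can have norm $q\ge1$, so the pooled output can reach $\sqrt T/q^2$. For $T\le m$ this is $T^{3/2}/m$ up to logarithms, which passes one near $T=m^{2/3}$.

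We turn this calculation into theorems in three steps. We first prove an upper bound that loses no logarithms. We then construct samples that match it. Finally, we show that gradient descent finds the mechanism unaided.

*Our main contribution is the exact order of the worst-case Rademacher complexity of the bounded-drift class, at any fixed radius, jointly in sample size, sequence length and width. For $T\le m$ we also show that gradient descent can need as many samples as this complexity predicts, up to logarithms.*

## 2 Related Work

**Bounds based on distance from initialization.** Bartlett et al. (2017) measure this distance in a $(2,1)$-norm. For Frobenius distance and one hidden layer, Daniely & Granot (2022) obtain bounds with logarithmic dependence on network size. Magen & Shamir (2023) remove that dependence for smooth activations. We need a statement of this type for a ReLU layer whose inputs are also learned. Its proof uses majorizing measures in the spirit of Maurer's (2014) chain rule.

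**Capacity of Transformers.** Edelman et al. (2022) and Trauger & Tewari (2024) give bounds that are logarithmic in $T$ and independent of $T$, respectively. Both depend on the largest token norm. Li et al. (2026) give upper bounds for heavy-tailed inputs by truncation. Edelman et al. also prove a logarithmic pseudo-dimension lower bound for unbounded weights, and we borrow their device of storing several bits in the choice of one attended token. Yang, Srebro & Li (2026) and Dooley et al. (2026) prove upper and lower bounds on VC dimension. These lower bounds do not confine the weights to a small ball around a random initialization.

**Training dynamics.** Lazy training is described by the tangent kernel (Jacot et al., 2018; Chizat et al., 2019). For tokens of norm at most one, Arda et al. (2026) prove length-independent linearization and optimization bounds for a shallow multi-head model. Magen et al. (2024) show that attention can memorize label noise in a signal-plus-noise model. We take the word *sink* from Xiao et al. (2024). Tokens of exceptionally large norm are documented by Sun et al. (2024).

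**Positioning of this work.** To our knowledge, no matching bounds were known for this class, and the threshold near $T=m^{2/3}$ had not been identified. The upper bounds above leave open whether the cost of unequal token norms is real. We determine that cost and show that it can appear along the training trajectory.

## 3 Preliminaries

### 3.1 Problem Setup

**Training examples.** We write $T=d_s$ for the sequence length and $m=d_m$ for the width. As in the results of Mwigo and Dasgupta, the input dimension equals $m$. We set their constant $R_X$ to one, so inputs lie in
$$\mathcal X=\{X\in\mathbb R^{T\times m}:\|X\|_F^2\le T\}.$$
The rows of $X$ are the tokens $x_1,\dots,x_T$. A sample is $S=\{(X_n,y_n)\}_{n=1}^N$.

**Model.** Let $\sigma$ be the ReLU and $\theta=(Q,K,V,w)$, with $Q,K,V\in\mathbb R^{m\times m}$ and $w\in\mathbb R^m$. The model is
$$f_\theta(X)=\frac1T\sum_{i=1}^Tw^\top\sigma(Vz_i),\qquad z_i=X^\top\operatorname{softmax}\!\Big(\frac{XK^\top Qx_i}{\sqrt m}\Big).$$
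The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of $\theta$, and the operator norm of a matrix.

**Initialization.** All entries of $\theta^0$ are independent $\mathcal N(0,1/m)$. Let $\mathcal E$ be the event that $\|Q^0\|,\|K^0\|,\|V^0\|,\|w^0\|\le3$. It has probability $1-e^{-\Omega(m)}$.

**Losses and training.** For a loss $\ell$, the empirical and true losses are $\mathcal L_S$ and $\mathcal L_{\mathcal D}$. We call $\ell$ *admissible* if it takes values in $[0,1]$ and is 1-Lipschitz in the prediction. Gradient descent updates all of $\theta$, with one step size, on
$$\Phi(\theta)=\tfrac12\sum_n(f_\theta(X_n)-y_n)^2.$$
This is the objective in the convergence theorem used by Mwigo and Dasgupta. Any value in $[0,1]$ may be used for $\sigma'(0)$.

### 3.2 Rademacher complexity

For independent uniform signs $\varepsilon_n$, let $\mathcal R_S(\mathcal F)=\frac1N\mathbb E\sup_{f\in\mathcal F}\sum_n\varepsilon_nf(X_n)$. Write $\mathcal R_N=\sup_S\mathcal R_S$, where inputs range over $\mathcal X$. For an admissible loss, symmetrization and contraction give
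$$\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L_{\mathcal D}(f)-\mathcal L_S(f)\big)\le2\mathcal R_N(\mathcal F).\tag{2}$$

Inputs $X_1,\dots,X_n$ are *shattered with margin $\varrho$ around $\vartheta$* if, for each $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\xi_j(f(X_j)-\vartheta)\ge\varrho$ for all $j$. Repeat $\min(n,N)$ such inputs as evenly as possible to form a sample. Khintchine's inequality then gives
$$\mathcal R_N(\mathcal F)\ge c\varrho\min\{1,\sqrt{n/N}\}.\tag{3}$$

We also use the standard agnostic lower bound (Anthony & Bartlett, 1999, Ch. 5). For any $n$ points and any possibly randomized classification rule, some distribution on those points with labels $\pm1$ forces expected error at least $c\min\{1,\sqrt{n/N}\}$ above that of the best labeling.

### 3.3 Gaussian width bounds

For a bounded Euclidean set $\mathcal Z$ and a standard Gaussian vector $g$, define
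$$\mathsf w(\mathcal Z)=\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle,\qquad\Gamma(\mathcal Z)=\mathsf w(\mathcal Z)+\sup_{z\in\mathcal Z}\|z\|_2.$$
Sets of matrices carry the Frobenius norm here. We use the following facts (Ledoux & Talagrand, 1991; Vershynin, 2018).

- A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.
- A $\lambda$-Lipschitz map multiplies $\mathsf w$ by at most $\lambda$. Also, $\mathbb E\sup_z|\langle g,\sigma(z)\rangle|\le2\,\mathbb E\sup_z|\langle g,z\rangle|$.
- A $\lambda$-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2\lambda^2)}$.
- (Dudley.) $\mathsf w(\mathcal Z)\le C\int_0^\infty\sqrt{\log\mathsf N(\mathcal Z,\epsilon)}\,d\epsilon$, where $\mathsf N$ is the covering number.
- (Majorizing measures.) A finite $\mathcal Z$ has subsets $\mathcal Z_k$ of size at most $2^{2^k}$ with $\sup_z\sum_{k\ge0}2^{k/2}\operatorname{dist}(z,\mathcal Z_k)\le C\mathsf w(\mathcal Z)$.

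## 4 Results

### 4.1 Defining the class and the rate

Fix $R>0$ and let $\mathcal F=\{f_\theta:\|\theta-\theta^0\|\le R\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend at most on $R$. Define
$$L=\log(eT),\qquad s=\max\{L,\sqrt{T/m}\},\qquad H=\frac{T^{3/2}}{ms^2},\qquad D(x)=m^2\log\Big(1+\frac{x^2}{m^2}\Big).$$
The rate will be
$$\Psi=\frac1{\sqrt N}+H\min\Big\{1,\sqrt{\frac{D(s)}N}\Big\}.\tag{4}$$
Here $H$ is the size of the output that a sink can produce. The quantity $D(s)$ is the number of inputs on which attention can independently switch that output on or off.

### 4.2 Upper bounding the Rademacher complexity

The first lemma handles the ReLU layer. It is proved in Appendix A.

**Lemma 1.** *Let $\mathcal Z\subset\mathbb R^{N\times m}$ be bounded, and write $z_n$ for the rows of $Z\in\mathcal Z$. For any $V^0$ and an absolute constant $C$,*
$$\mathbb E\sup_{Z\in\mathcal Z,\ \|U\|_F\le R}\Big\|\sum_ng_n\sigma\big((V^0+U)z_n\big)\Big\|\le C(\|V^0\|+R)\,\Gamma(\mathcal Z).$$

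**Lemma 2.** *On $\mathcal E$, we have $\mathcal R_N(\mathcal F)\le C\Psi$ for all $T$ and $N$.*

*Proof.* Put $A=K^\top Q/\sqrt m$ and $\beta=2(3+R)^2/\sqrt m$. Then $\|A^0\|\le\beta/2$, and $A$ belongs to $\mathcal A=\{A:\|A-A^0\|_F\le\beta/2\}$.

The model is invariant under permutations of the tokens. Sort each input by decreasing token norm, so that $\|x_{n,i}\|^2\le T/i$. The score vector of query $i$ then satisfies
$$\|X_nAx_{n,i}\|\le s_i:=\beta T/\sqrt i.$$
Let $\mathcal Z_i$ be the set of matrices with rows $X_n^\top\operatorname{softmax}(X_nAx_{n,i})$, for $A\in\mathcal A$. These rows have norm at most $\sqrt T$. Subadditivity of the supremum and Lemma 1 give
$$\mathcal R_S(\mathcal F)\le\frac CT\sum_{i=1}^T\min\Big\{\sqrt T,\frac{\Gamma(\mathcal Z_i)}N\Big\}.\tag{5}$$

On the ball of radius $s_i$, every softmax weight is at most $\bar p_i=\min\{1,e^{2s_i}/T\}$. The Jacobian $\operatorname{diag}(p)-pp^\top$ has norm at most $\bar p_i$ there. Hence $\mathcal Z_i$ is a $\bar p_i\sqrt T$-Lipschitz image of the ellipsoid $\{(X_nAx_{n,i})_n:A\in\mathcal A\}$. This ellipsoid has at most $m^2$ semi-axes $a_j$, with
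$$\sum_ja_j^2=(\beta/2)^2\sum_n\|X_n\|_F^2\|x_{n,i}\|^2\le Ns_i^2.$$
Its Gaussian width is therefore at most $\sqrt Ns_i$. Zero scores produce the mean token, which has norm at most one. Thus
$$\Gamma(\mathcal Z_i)\le\sqrt N\,(1+2\bar p_i\sqrt T\,s_i).\tag{6}$$

If $s_i<L/8$, then $\bar p_i\sqrt Ts_i\le(eT)^{1/4}T^{-1/2}L\le C$. These indices contribute at most $C/\sqrt N$ to (5).

If $s_i\ge L/8$, we claim that $\Gamma(\mathcal Z_i)\le C\sqrt{NT\,D(s_i)}$. For $s_i\le m$ this follows from (6). Suppose that $s_i>m$. The $\delta/2$-neighborhood of the ellipsoid, within its affine span, lies in the ellipsoid with squared semi-axes $2a_j^2+\delta^2/2$. A volume comparison bounds the $\delta$-covering number by $\prod_j(2+8a_j^2/\delta^2)^{1/2}$. By concavity of the logarithm,
$$\log\mathsf N(\mathcal Z_i,\epsilon\sqrt{NT})\le\frac{m^2}2\log\Big(2+\frac{8s_i^2}{\epsilon^2m^2}\Big).$$
Dudley's bound, integrated over $0<\epsilon\le2$, proves the claim.

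The indices with $s_i\ge L/8$ are those with $i\le M:=\min\{T,64\beta^2T^2/L^2\}$. We have $M\asymp T^2/(ms^2)=H\sqrt T$, and so $s_i\le Cs\sqrt{M/i}$. Since $D(tx)\le t^2D(x)$ for $t\ge1$, these indices contribute at most
$$\frac C{\sqrt T}\sum_{i\le M}\sqrt{\frac Mi}\,\min\Big\{1,\sqrt{\frac{D(s)}N}\Big\}\le CH\min\Big\{1,\sqrt{\frac{D(s)}N}\Big\}.\qquad\square$$

### 4.3 Lower bounding the Rademacher complexity

We first find large subspaces on which the random initialization has no effect.

**Lemma 3.** *There are constants $a,b,c_0>0$ such that the following holds for large $m$, with probability at least $1-e^{-cm}$. There are orthogonal subspaces $S_K,S_Q\subset\mathbb R^m$ of dimension at least $c_0m$. For every unit $v\in S_K$, and every $B$ with columns in $S_K$, rows in $S_Q$ and $\|B\|_F\le2b$, some $\theta$ with $\|\theta-\theta^0\|\le R$ satisfies*
$$w^\top\sigma(Vz)=a\langle v,z\rangle,\qquad k^\top K^\top Qx=k^\top Bx,\qquad|x^\top K^\top Qx|\le9\|x\|^2$$
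*for all $z\in S_K\oplus S_Q$, $k\in S_K$ and $x\in S_Q$.*

*Proof.* We may assume that $R\le1$ and that $\mathcal E$ holds. Let $J$ index the $\lfloor R^2m/144\rfloor$ entries of $w^0$ of smallest magnitude, so that $\|w^0_J\|\le R/4$. Fix distinct $j_1,j_2\in J$. Let $S_0$ be the common kernel of the rows of $V^0$ outside $J\setminus\{j_1,j_2\}$. Its dimension is at least $|J|-2$.

Set $w_{j_1}=R/4$, $w_{j_2}=-R/4$, and all other entries of $w$ in $J$ to zero. Add $Rv/4$ to row $j_1$ of $V^0$ and subtract it from row $j_2$. The first identity now holds on $S_0$ with $a=R^2/16$. The squared drift so far is less than $R^2/2$.

Choose $S_Q\subset S_0$ of dimension $\lfloor(|J|-2)/3\rfloor$, as a function of $(V^0,w^0)$ only. It is independent of $Q^0$ and has dimension at most $m/144$. Hence, with probability $1-e^{-cm}$, we have $\|Q^0x\|\ge\|x\|/2$ on $S_Q$.

Let $S_K$ consist of the vectors in $S_0$ orthogonal to both $S_Q$ and $K^{0\top}Q^0S_Q$. Then $\dim S_K\ge\dim S_Q$. With $\Pi$ the projection onto $S_Q$, set
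$$Q=Q^0,\qquad K^\top=K^{0\top}+B(Q^0\Pi)^+.$$
For $x\in S_Q$ this gives $K^\top Qx=K^{0\top}Q^0x+Bx$, which proves the other two assertions. The change in $K$ has Frobenius norm at most $4b$, so $b=R/8$ suffices. $\square$

The next construction lets a sink compete with a few rival tokens. One shared direction of drift lifts all of them above the rest of the sequence. The other directions decide which of them wins.

**Lemma 4.** *On the event of Lemma 3, the following holds for a large constant $C_1$. Let $r,k,M$ be positive integers and $P=2^k$, with $2r+2\le c_0m$ and $C_1P\le M\le T/2$. Put*
$$\lambda=\frac{bT}8\sqrt{\frac2{MmP}},\qquad\Delta=\frac\lambda r\sin^2\frac\pi P,$$
*and suppose that $\lambda\ge2L$.*

*(a) If $P=2$ and $M\min\{1,\Delta\}\ge C_1$, then $\mathcal F$ shatters $r^2$ inputs around $0$ with margin $c\min\{1,\Delta\}M/\sqrt T$.*

*(b) If $\Delta\ge\log P$, then $\mathcal F$ shatters $kr^2$ inputs with margin $cM/\sqrt T$.*

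*Proof.* Choose orthonormal $e_0,\dots,e_r\in S_Q$. In $S_K$, choose unit vectors $u,v$ and $r$ planes, all mutually orthogonal. In plane $\alpha$, take $P$ equally spaced unit vectors $\omega_{\alpha,\eta}$, indexed by $\eta\in\{\pm1\}^k$. Set
$$h=\sqrt T/4,\qquad h'=h\sqrt{2/P},\qquad q=\tfrac12\sqrt{T/M},\qquad\delta=r^{-1}\cos^2(\pi/P).$$
The input indexed by $(\alpha,j,i)\in[r]\times[r]\times[k]$ contains:

- one *sink*, $hv+(1+\delta)h'u$;
- $P/2$ *rivals*, $h'(u-v+\omega_{\alpha,\eta})$, one for each $\eta$ with $\eta_i=-1$;
- $M$ *readers*, each equal to $q(e_0+e_j)$;
- zero tokens in all remaining positions.

Its squared Frobenius norm is at most $5h^2+3h^2+2Mq^2=T$.

View a sign pattern as a family of vectors $\xi(\alpha,j)\in\{\pm1\}^k$. Apply Lemma 3 with $v$ and
$$B=b\Big(ue_0^\top+\frac1r\sum_{\alpha,j}\omega_{\alpha,\xi(\alpha,j)}e_j^\top\Big),\qquad\|B\|_F=\sqrt2\,b.$$
Since $\lambda=bqh'/\sqrt m$, a reader gives the sink the score $\lambda(1+\delta)$. It gives rival $\eta$ the score $\lambda(1+\langle\omega_{\alpha,\eta},\omega_{\alpha,\xi(\alpha,j)}\rangle/r)$. There are two cases.

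- If $\xi_i(\alpha,j)=+1$, every rival scores at least $\Delta$ below the sink.
- If $\xi_i(\alpha,j)=-1$, one rival scores $\Delta$ above the sink.

The scores that a reader gives to readers and zero tokens are at most $18q^2/\sqrt m=(18\lambda/b)\sqrt{2P/M}\le\lambda/2$. Because $Te^{-\lambda/2}\le1$, these tokens together receive no more weight than the sink.

Let $z$ be the attention output of a reader. Then $\langle v,z\rangle=hp_{\rm sink}-h'p_{\rm rivals}$, where $p$ denotes total attention weight.

In (a), $h'=h$ and the winner has weight at least $1/3$. Hence $\xi_i(\alpha,j)\langle v,z\rangle\ge h(1-e^{-\Delta})/3$.

In (b), a positive sign gives $p_{\rm rivals}\le p_{\rm sink}/2$ and $p_{\rm sink}\ge2/5$, so $\langle v,z\rangle\ge h/5$. A negative sign gives $p_{\rm rivals}\ge Pp_{\rm sink}$, so $\langle v,z\rangle\le0$.

It remains to bound the other queries. The attention output of the sink or of a rival has $v$-coordinate at most $h$ in magnitude. For a zero token the bound is $(1+P/2)h/T$. Therefore
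$$\Big|f_\theta(X)-\frac{aM}T\langle v,z\rangle\Big|\le\frac{2aPh}T.$$
Both claims follow for large $C_1$, with $\vartheta=aMh/(10T)$ in (b). $\square$

### 4.4 Fitting label noise with vanishing drift

We now construct a distribution that does not depend on $\theta^0$. In this subsection, assume
$$T\le m,\qquad1\le N\le c_*T^3/(m^2L^9),\tag{7}$$
with $c_*$ a small absolute constant. Then $T\ge m^{2/3}$ and $L\asymp\log m$. All constants are absolute, and $o(1)$ refers to $m\to\infty$, uniformly under (7).

**The distribution.** Let $\eta\le1/10$ be a small constant, fixed in the proof of Lemma 6. Constants denoted $c,C$ do not depend on it. Set
$$\mu=L^{3/2},\quad h=\frac{\sqrt T}2,\quad q=\frac{\mu\sqrt m}h,\quad M=\Big\lfloor\frac T{4q^2}\Big\rfloor,\quad Y=\frac{Mh}{\mu T},\quad\epsilon=\frac\eta L.$$
We have $q\ge2$, $qL/h=o(1)$ and $Y\asymp T^{3/2}/(mL^{9/2})$. Choose $c_*$ so that $\sqrt N\le\eta Y$. In particular, $Y\ge10$.

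Let $\alpha\in\mathbb R^T$ have one entry $h$, $M$ entries $-q$, and all other entries equal to $(Mq-h)/(T-M-1)\in(0,1/4]$. Then $\sum_i\alpha_i=0$ and $\|\alpha\|^2\le9T/16$. Fix a unit vector $u$. An example from $\mathcal D$ is
$$X=\alpha k^\top,\qquad k=u+\epsilon e,\qquad y=Y\pm1,$$
where $e$ is uniform on the unit sphere of $u^\perp$ and the sign is uniform and independent. Note that $X\in\mathcal X$.

**Reduction to three scalars.** Define
$$t=-\langle Kk,Qk\rangle,\qquad\kappa=w^\top\sigma(Vk),\qquad\nu=w^\top\sigma(-Vk),\qquad G(x)=\frac{\sum_j\alpha_je^{\alpha_jx}}{\sum_je^{\alpha_jx}}.$$
The function $G$ is increasing, $G(0)=0$, and $z_i=G(-\alpha_it/\sqrt m)\,k$. For $t\ge0$, positive homogeneity gives
$$f_\theta(X)=\phi(t)\kappa+\psi(t)\nu,\qquad\phi(t)=\frac MTG\Big(\frac{\mu t}h\Big),\qquad\psi(t)=-\frac1T\sum_{\alpha_i>0}G\Big(-\frac{\alpha_it}{\sqrt m}\Big).$$
We claim that, for $0\le\mu t\le L$ and a constant $C_0\ge4$,
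$$\phi'(t)\asymp\frac{\mu^2Y}Te^{\mu t},\qquad\phi(t)\asymp\frac{\mu Y}T(e^{\mu t}-1),\qquad\psi'\le C_0\phi',\qquad\psi\le C_0\phi.\tag{8}$$
We also claim that $0\le\psi,\psi'\le1$ on $[0,1]$.

To verify these claims, note that $G'(x)$ is the variance of $\alpha_j$ under weights proportional to $e^{\alpha_jx}$. Jensen's inequality gives $\sum_je^{\alpha_jx}\ge T$, so $G'(x)\le T^{-1}\sum_j\alpha_j^2e^{\alpha_jx}$.

At $x=\mu t/h$ this bound is at most $e^{\mu t}$. All exponents except that of the entry $h$ are $o(1)$, so that entry has weight $p\asymp e^{\mu t}/T$, with $p\le3/4$. Thus $G'(x)\ge p(1-p)(h-\frac14)^2\ge ce^{\mu t}$. This proves the estimates for $\phi$.

For $x\le0$ we have $G'(x)\le\min\{e^{q|x|},q^2+1\}$. The positive entries of $\alpha$ sum to $Mq$, so
$$\psi'(t)\le\frac{Mq}{T\sqrt m}\min\{e^{\mu t},q^2+1\}.$$
The prefactor equals $4\mu^2Y/T$ and is at most $1/(4q\sqrt m)$. The estimates for $\psi$ follow.

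**A favorable initialization.** A subscript $n$ refers to training example $n$. For a vector $x\in\mathbb R^N$, write $\bar x$ for the mean of its entries and $x^\circ=x-\bar x\mathbf1$. Let $\mathcal B$ be the ball of radius $L^{-1/4}$ around $\theta^0$. Let $\Sigma_n$ and $\Sigma_n'$ be any diagonal matrices of ReLU derivatives at $Vk_n$ and $-Vk_n$. The following lemma is proved in Appendix B.

**Lemma 5.** *For large $m$, with probability at least an absolute $p_0>0$ over $S$ and $\theta^0$, all of the following hold.*

1. *The singular values of $E=[e_1,\dots,e_N]$ lie in $[1/2,2]$.*
2. *At $\theta^0$, every $t_n,\kappa_n,\nu_n$ lies in $[1/\sqrt m,4/\sqrt m]$.*
3. *There are orthogonal vectors $g_t,g_\kappa,g_\nu$, with squared norms $2+o(1)$, $1+o(1)$, $1+o(1)$, such that $\nabla t_n,\nabla\kappa_n,\nabla\nu_n$ are within $o(1)$ of them, uniformly on $\mathcal B$. The first is supported on $(Q,K)$ and the others on $(V,w)$. Also, $\|Kk_n\|\ge1/2$ and $\|\Sigma_nw\|\ge1/2$ on $\mathcal B$.*
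4. *On $\mathcal B$, $\|t^\circ\|\le C\epsilon(\|\theta-\theta^0\|+L^{-1/2})$ and $\|\kappa^\circ\|\le C\epsilon$.*

In particular, $|t_n|,|\kappa_n|,|\nu_n|\le1$ on $\mathcal B$.

Write $f_n=f_\theta(X_n)$ and $r_n=y_n-f_n$. A *gradient flow* is an absolutely continuous solution of $\dot\theta=\sum_nr_n\nabla f_n$, where each ReLU derivative at zero may take any value in $[0,1]$.

**Lemma 6.** *On the event of Lemma 5, every gradient flow from $\theta^0$ has length at most $C/(\eta\sqrt L)$ and satisfies $r\to0$.*

*Proof.* At almost every time at which a preactivation vanishes, its time derivative vanishes too. The chain rule therefore holds almost everywhere, for every choice of ReLU derivatives, and $\dot\Phi=-\|\dot\theta\|^2$. This gives the usual Łojasiewicz length estimate:

> $(*)$ While $\|\dot\theta\|\ge\lambda\|r\|$ for a fixed $\lambda>0$, the residual decays exponentially, and the length traveled is at most the starting value of $\|r\|/\lambda$.

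When $t_n>0$,
$$\nabla f_n=a_n\nabla t_n+\phi(t_n)\nabla\kappa_n+\psi(t_n)\nabla\nu_n,\qquad a_n=\phi'(t_n)\kappa_n+\psi'(t_n)\nu_n.\tag{9}$$

*Phase 1: the sink forms.* Consider the maximal initial time interval on which $\theta$ is in the interior of $\mathcal B$ and, for every $n$,
$$0<\mu t_n<L,\qquad f_n<Y-2,\qquad-\kappa_n/(2C_0)<\nu_n<3C_0\kappa_n.$$
These conditions hold at time zero. They imply $r_n\ge1$ and $a_n\asymp\phi'(t_n)\kappa_n>0$. Put
$$\mathsf a=\sum_nr_na_n,\qquad\mathsf b=\sum_nr_n\phi(t_n),\qquad\mathsf b'=\sum_nr_n\psi(t_n)\in[0,C_0\mathsf b].$$
All summands are nonnegative, so (9) and Lemma 5(3) give
$$\dot t_n=(2+o(1))\mathsf a,\qquad\dot\kappa_n=(1+o(1))\mathsf b,\qquad\dot\nu_n=\mathsf b'+o(1)\mathsf b,\qquad\|\dot\theta\|\le C(\dot t_1+\dot\kappa_1).$$
Thus $t_n$ and $\kappa_n$ increase, with $t_n\asymp t_1$ and $\kappa_n\asymp\kappa_1$. Moreover, $-o(1)\kappa_n\le\nu_n\le2C_0\kappa_n$. So neither the condition $t_n>0$ nor the condition on $\nu_n$ can end the interval.

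The ratio $\mathsf b/\mathsf a$ is a weighted average of the ratios $\phi(t_n)/a_n$. By (8),
$$\kappa_1\frac{d\kappa_1}{dt_1}\asymp\min\{t_1,1/\mu\}.$$
Integration gives $\kappa_1\le C/L$ throughout. It also gives $\kappa_n\asymp1/L$ for all $n$ as soon as $\max_n\mu t_n\ge L/2$. Since $t_1\le L^{-1/2}$, the length traveled is at most $C/\sqrt L$, and the flow cannot leave $\mathcal B$.

Nor can $\mu t_n$ reach $L$, because then $f_n\ge c\mu Y/L-1>Y$. The interval is finite, since $\dot\kappa_1\ge\phi(t_1(0))/2>0$. It must therefore end at a point $\theta^1$ where $f_n=Y-2$ for some $n$.

For that $n$ we have $\phi(t_n)\ge Y/2$, so (8) gives $\mu t_n\ge L/2$. Hence every $\kappa_{n'}$ has order $1/L$, and $\phi(t_n)\asymp YL$. Applying (8) again,
$$\mu t_n=L-\tfrac12\log L+O(1).\tag{10}$$
Lemma 5(4) gives $\mu\|t^\circ\|\le C\eta$, so (10) holds for every example.

*Phase 2: the common offset is fitted.* Within distance $1/\mu$ of $\theta^1$, (10) remains valid and $\kappa_n\asymp1/L$. In this ball, $\phi(t_n)\asymp YL$, $\phi'(t_n)\asymp\mu YL$ and $a_n\asymp\mu Y$. Compare $f_n$ with $\phi(\bar t)\bar\kappa$ and apply Lemma 5(4). This gives
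$$\|r^\circ\|\le C\mu Y\|t^\circ\|+CYL\|\kappa^\circ\|+2\sqrt N\le C\eta Y.$$
At $\theta^1$ one residual lies in $[1,3]$, so $\|r\|\le C\eta Y\sqrt N$ there.

By (9), $\langle\dot\theta,g_t\rangle=\sum_nr_n\chi_n$ with positive coefficients $\chi_n\asymp\mu Y$. Suppose that $\|r\|\ge Y/4$. For small $\eta$ we then have $\|r^\circ\|\le C\eta\|r\|$ and $\sqrt N|\bar r|\ge\|r\|/2$, so
$$\|\dot\theta\|\ge\mu Y\big(cN|\bar r|-C\sqrt N\|r^\circ\|\big)\ge c\mu Y\sqrt N\,\|r\|.$$
By $(*)$, the flow reaches $\|r\|\le Y/4$ after a length of at most $C\eta/\mu$. Fix $\eta$ small enough that this is less than $1/\mu$. The flow then stays in the ball where these estimates hold.

*Phase 3: the noise is fitted.* From now on $\|r\|\le Y/4$, so $f_n\ge Y/2$. Since $f_n=0$ whenever $t_n=0$, every $t_n$ stays positive. While $\theta\in\mathcal B$, we also have $\phi(t_n)\kappa_n\ge Y/4$.

If $\mu t_n\le L$, then $\phi'(t_n)\ge c\mu\phi(t_n)$, and hence $a_n\ge c\mu Y$. If $\mu t_n>L$, monotonicity gives $\phi(t_n)\ge c\mu Y$. Now
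$$\nabla_Qf_n=-a_nKk_nk_n^\top,\qquad\nabla_Vf_n=\big(\phi(t_n)\Sigma_n-\psi(t_n)\Sigma_n'\big)wk_n^\top.$$
In either case, stacking these two matrices gives $\zeta_nk_n^\top$ with $\|\zeta_n\|\ge c\mu Y$. Multiply on the right by the projection onto $u^\perp$ and use Lemma 5(1):
$$\|\dot\theta\|\ge\epsilon\Big\|\sum_nr_n\zeta_ne_n^\top\Big\|_F\ge c\epsilon\mu Y\|r\|.$$
By $(*)$, the remaining length is at most $C/(\epsilon\mu)=C/(\eta\sqrt L)$. For large $m$ the flow therefore never leaves $\mathcal B$, and $r\to0$. $\square$

### 4.5 Main results

**Theorem 7.** *Fix $R>0$. There are $c,C,m_0>0$, depending only on $R$, such that for $m\ge m_0$ the following hold with probability at least $1-e^{-cm}$ over $\theta^0$, simultaneously for all $T,N\ge1$.*

*(i) With $\Psi$ as in (4), $\ c\Psi\le\mathcal R_N(\mathcal F)\le C\Psi$.*

*(ii) For every admissible loss and every distribution with inputs in $\mathcal X$, empirical risk minimization over $\mathcal F$ has expected excess risk at most $C\min\{1,\Psi\}$. If $T\le m^{3/2}$, there is an admissible loss with labels $\pm1$ such that every learning rule $\hat f$ satisfies*
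$$\sup_{\mathcal D}\Big(\mathbb E\,\mathcal L_{\mathcal D}(\hat f)-\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f)\Big)\ge c\min\{1,\Psi\}.$$

*Proof.* The upper bounds follow from Lemma 2 and (2). For the lower bounds, work on the event of Lemma 3.

(i) Take the input whose tokens all equal a unit vector $v\in S_K$. Lemma 3, applied to $v$ and $-v$, shatters it around zero with margin $a$. By (3), $\mathcal R_N\ge c/\sqrt N$. Since $D(s)\le s^2$, this proves (i) whenever $Hs\le C_2$, for any fixed $C_2$.

Assume that $Hs>C_2$, with $C_2$ large. Put
$$M=\Big\lfloor\frac{b^2}{256}\cdot\frac{T^2}{ms^2}\Big\rfloor,\qquad r_0=\lfloor c_0m/4\rfloor.$$
Since $s\le2\sqrt T$, we have $Hs/2\le T^2/(ms^2)\le T$. Thus $M$ and $T$ are large, $M\le T/2$, and $M/\sqrt T\asymp H$. With this $M$, the parameter in Lemma 4 satisfies $\lambda\ge2s\sqrt{2/P}$.

If $s\le8m$, take $P=2$ and $r=\min\{\lfloor s\rfloor,r_0\}$. Then $\lambda\ge2L$ and $\Delta\ge1$. Lemma 4(a) shatters $r^2\ge cD(s)$ inputs with margin $cH$.

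Suppose that $s>8m$. The equality $s=L$ would give $T\le mL^2\le L^3$, which is impossible for large $T$. Hence $T=ms^2\le s^3$ and $M\asymp T$. Take $r=r_0$, and let $P$ be the largest power of two not exceeding $(s/m)^{1/3}$. Then $2\le P\le T^{1/6}$, and
$$\lambda\ge2s^{5/6}\ge2T^{5/18}\ge2L,\qquad\Delta\ge\frac{8s}{mP^{5/2}}\ge8\sqrt P\ge\log P.$$
Lemma 4(b) shatters $r_0^2\log_2P\ge cD(s)$ inputs with margin $cH$. In both cases, (3) completes the proof.

(ii) Suppose that $n$ inputs are shattered around zero with margin $\varrho\le1$. Use the admissible loss
$$\ell(z,y)=\tfrac12\big(\varrho-y\operatorname{clip}_{[-\varrho,\varrho]}(z)\big).$$
It equals $\varrho$ times the error probability of a random sign with mean $\operatorname{clip}_{[-\varrho,\varrho]}(z)/\varrho$. The class realizes every deterministic labeling. The agnostic lower bound therefore gives excess risk at least $c\varrho\min\{1,\sqrt{n/N}\}$.

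The single input above gives $c/\sqrt N$, which suffices if $Hs\le C_2$. Otherwise take the same $M$, with $P=2$ and $r=\min\{r_0,\lfloor s\max(1,H)\rfloor\}$. When $T\le m^{3/2}$ we have $s\max(1,H)\le m$. Hence $r\asymp s\max(1,H)$ and $\Delta\ge1/\max(1,H)$. Both $M$ and $M/H\asymp\sqrt T$ are large, so Lemma 4(a) applies, with margin $c\min(1,H)$.

The resulting lower bound is $c\min\{1,H,Hs/\sqrt N\}$. The larger of this and $c/\sqrt N$ is at least $c\min\{1,\Psi\}$. $\square$

**Theorem 8.** *There are absolute constants $c_*,C,p_0,m_0>0$ with the following property. Let $m\ge m_0$, $T\le m$ and $1\le N\le c_*T^3/(m^2L^9)$. There is a distribution $\mathcal D$, depending only on $m$ and $T$, with inputs in $\mathcal X$ and independent uniform labels $Y\pm1$, where $Y\asymp T^{3/2}/(mL^{9/2})$. With probability at least $p_0$ over $S\sim\mathcal D^N$ and $\theta^0$, both statements below hold.*

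*(i) For every $\delta>0$ and every sufficiently small step size (depending on $\delta$, $S$ and $\theta^0$), gradient descent reaches a point $\theta$ with $\max_n|f_\theta(X_n)-y_n|\le\delta$. All iterates up to that point lie within $C/\sqrt L$ of $\theta^0$. For the loss $\min\{1,|z-y|\}$,*
$$\mathcal L_{\mathcal D}(f_\theta)-\mathcal L_S(f_\theta)\ge\tfrac12-\delta.$$

*(ii) At initialization, $|f_\theta(X_n)|+\|\nabla_\theta f_\theta(X_n)\|\le C/\sqrt m$ for every $n$.*

*Proof.* Use the distribution of Section 4.4 and the event of Lemma 5. Let $\tau=O(L^{-1/2})$ be the length bound in Lemma 6.

The set of possible gradients of $\Phi$ is compact, convex and upper semicontinuous in $\theta$. Locally uniform limits of Euler polygons with vanishing step size are therefore gradient flows (Filippov, 1988, §7).

Suppose that, along a sequence of step sizes tending to zero, gradient descent fails to reach accuracy $\delta$ before its drift reaches $2\tau$. Stop each polygon at that radius. The stopped polygons are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit is a gradient flow until it reaches radius $2\tau$. By Lemma 6, it stays within $\tau$ and has $\|r\|<\delta$ at some finite time. Sufficiently fine polygons then also reach accuracy $\delta$ inside radius $2\tau$, a contradiction.

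Every prediction is at distance at least one from $Y-1$ or from $Y+1$. Thus every predictor has true loss at least $1/2$, which proves (i).

Statement (ii) follows from (8), (9) and Lemma 5(2)–(3), since $\mu^2Y/T\le1$. $\square$

### 4.6 Discussion

For $N\ge D(s)$, Theorem 7(i) gives four regimes.

| Sequence length | Order of $\sqrt N\,\mathcal R_N(\mathcal F)$ | Mechanism |
|---|---|---|
| $T\le(m\log m)^{2/3}$ | $1$ | Too few queries can reach a sink |
| $(m\log m)^{2/3}\le T\le m\log^2m$ | $T^{3/2}/(m\log T)$ | A growing fraction can reach it |
| $m\log^2m\le T\le m^3$ | $T/\sqrt m$ | A constant fraction can reach it |
| $T\ge m^3$ | $m\sqrt{T\log(eT/m^3)}$ | Each attention parameter stores several bits |

**Comparison with the bound of Mwigo and Dasgupta.** For short sequences, the entire factor $m^2\sqrt{T\log(NT)}$ in (1) can be removed. At every length, (1) can be improved by a factor of order at least $m$. No bound valid for all samples can go below $\Psi$ by more than a constant. Their Lemma 1 assumes inputs of full rank, which does not affect this conclusion: such inputs are dense in $\mathcal X$, and $\mathcal R_S$ is continuous in the inputs.

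**Relation to optimization-aware bounds.** For $T\le m$, (2) and Theorem 7 show that the expected gap vanishes uniformly over the ball once $N\gg1+T^3/(m^2L^2)$. Theorem 8 exhibits a constant gap at $N\asymp T^3/(m^2L^9)$, whenever this quantity is large. A distribution-free analysis that follows the trajectory can therefore save at most a factor $O(L^7)$ in sample size.

**Relation to the tangent kernel.** In Theorem 8, the linearized model has outputs $O(m^{-1/2})$ on the sample throughout the unit ball. The network nevertheless fits the sample, and its drift tends to zero. Small drift alone thus does not imply lazy training on $\mathcal X$, even when $m\ge N^3$. This does not contradict Theorem 5 of Mwigo and Dasgupta, which makes additional assumptions on the inputs and the initial feature matrix.

## 5 Limitations

**Worst-case inputs.** The samples and distributions in Theorem 7 may depend on the initialization. The distribution in Theorem 8 does not. The growth with $T$ comes from very unequal token norms, and the constructions do not survive per-token normalization.

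**Range of parameters.** We treat one layer with input dimension equal to the width, and we do not optimize the dependence on $R$. The Rademacher formula covers every length. The minimax lower bound is proved only for $T\le m^{3/2}$, and the training result only for $T\le m$.

**The training example.** Its labels have a large common offset, which drives the formation of the sink. It holds with constant probability, and we give no quantitative step size. We do not know whether gradient descent attains the same sample size with centered labels.

## 6 Conclusion

Under a bound on the mean squared token norm, a fixed ball around LeCun initialization has worst-case Rademacher complexity of order $\Psi$. The rate is free of width and length until $T\asymp(m\log m)^{2/3}$. Beyond that point, attention can amplify a single large token, and the complexity grows polynomially with the length. For $T\le m$, gradient descent can use the same mechanism to fit label noise while its drift vanishes.

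## References

- Anthony, M., Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Arda, E., Cayci, S., Eryilmaz, A. (2026). Finite-time analysis of gradient descent for shallow Transformers. arXiv:2601.16514.
- Bartlett, P., Foster, D., Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.
- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. NeurIPS.
- Daniely, A., Granot, E. (2022). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv preprint.
- Dooley, G., et al. (2026). VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999.
- Edelman, B., Goel, S., Kakade, S., Zhang, C. (2022). Inductive biases and variable creation in self-attention mechanisms. arXiv:2110.10090.
- Filippov, A. (1988). *Differential Equations with Discontinuous Righthand Sides.* Kluwer.
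- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Li, Y., et al. (2026). Sharper generalization bounds for Transformer. arXiv:2603.21541.
- Magen, R., Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Magen, R., et al. (2024). Benign overfitting in single-head attention. arXiv:2410.07746.
- Maurer, A. (2014). A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635.
- Mwigo, B., Dasgupta, A. (2026). Generalization bound for a shallow Transformer trained using gradient descent. OpenReview t3iUeMOT8Z.
- Sun, M., Chen, X., Kolter, J. Z., Liu, Z. (2024). Massive activations in large language models. COLM.
- Trauger, J., Tewari, A. (2024). Sequence length independent norm-based generalization bounds for Transformers. arXiv:2310.13088.
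- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wu, Y., Liu, F., Chrysos, G., Cevher, V. (2023). On the convergence of encoder-only shallow Transformers. NeurIPS.
- Xiao, G., et al. (2024). Efficient streaming language models with attention sinks. ICLR.
- Yang, C., Srebro, N., Li, Z. (2026). Tight sample complexity of Transformers. arXiv:2606.09731.

## A Proof of Lemma 1

By approximation and homogeneity, assume that $\mathcal Z$ is finite, $\Gamma(\mathcal Z)\le1$, $\|V^0\|\le1$ and $R\le1$. Let $v_j$ and $u_j$ be the rows of $V^0$ and $U$. Coordinate $j$ of the vector to be bounded is $\langle g,\sigma(Zv_j+Zu_j)\rangle$.

**A chain shared by all neurons.** The majorizing measure theorem gives maps $\pi_k:\mathcal Z\to\mathcal Z$ that take at most $2^{2^k}$ values and are eventually the identity. With $\pi_{-1}=0$ and $\Delta_kZ=\pi_kZ-\pi_{k-1}Z$, they satisfy $\sum_{k\ge0}2^{k/2}\|\Delta_kZ\|_F\le C$. Define
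$$d_j(Z)=\sum_{k\ge0}2^{k/2}\|(\Delta_kZ)v_j\|.$$
Minkowski's inequality gives $\sum_jd_j(Z)^2\le C$. Also, $\|Zv_j\|\le d_j(Z)$.

Let $\mathcal H=\{Zu:Z\in\mathcal Z,\ \|u\|\le1\}$. There are at most $2^{2^{k+1}}$ increments $\Delta$ at level $k$. For each of them, $\|\Delta^\top g\|$ has a sub-Gaussian tail at scale $\|\Delta\|_F$, and $\langle g,\Delta v_j\rangle$ has one at scale $\|\Delta v_j\|$. A union bound over increments and levels gives, for each fixed $j$ and $\tau$,
$$\mathbb E\sup_{h\in\mathcal H}|\langle g,h\rangle|\le C,\qquad\mathbb E\sup_{Z:\,d_j(Z)\le\tau}|\langle g,Zv_j\rangle|\le C\tau.\tag{11}$$

**Fluctuations of one neuron.** For $\beta\in2^{\mathbb Z}$ and $k\ge0$, put $\tau=2^{k/2}\beta$ and
$$\mathcal Z_{j,\beta,k}=\{Z:\beta\le\|Zv_j\|<2\beta,\ d_j(Z)\le\tau\}.$$
When this set is nonempty, define
$$W_{j,\beta,k}=\sup_{Z\in\mathcal Z_{j,\beta,k},\ h\in\tau\mathcal H}|\langle g,\sigma(Zv_j+h)-\sigma(h)\rangle|.$$
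Contraction and (11) give $\mathbb EW_{j,\beta,k}\le C'\tau$. This variable is $2\beta$-Lipschitz in $g$. With $C''=C'+8$, Gaussian concentration yields
$$\mathbb E(W_{j,\beta,k}-C''\tau)_+^2\le8\beta^2e^{-8\cdot2^k}.\tag{12}$$

**Summing the fluctuations.** If $Z\in\mathcal Z_{j,\beta,k}$, then
$$\|(Z-\pi_{k+1}Z)v_j\|\le2^{-(k+2)/2}d_j(Z)\le\beta/2,$$
so $\beta\le2\|(\pi_{k+1}Z)v_j\|$. For fixed $k$, it follows that
$$\sum_{(j,\beta):\,\mathcal Z_{j,\beta,k}\ne\emptyset}\beta^2\le6\sum_{Z'\in\pi_{k+1}\mathcal Z}\ \sum_j\|Z'v_j\|^2\le6\cdot2^{2^{k+1}}.$$
Together with (12), this shows that $\Xi^2:=\sum_{j,\beta,k}(W_{j,\beta,k}-C''\tau)_+^2$ satisfies $\mathbb E\,\Xi^2\le C$.

**Conclusion.** Fix $Z$ and $U$. For each $j$ with $Zv_j\ne0$, choose the dyadic $\beta$ with $\beta\le\|Zv_j\|<2\beta$. Then choose the least $k\ge0$ with $\tau\ge d_j(Z)+\|u_j\|$. Since $\beta\le d_j(Z)$, we have $\tau\le\sqrt2(d_j(Z)+\|u_j\|)$. Also, $Zu_j\in\tau\mathcal H$. Hence
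$$|\langle g,\sigma(Zv_j+Zu_j)\rangle|\le\|u_j\|\sup_{h\in\mathcal H}|\langle g,\sigma(h)\rangle|+C\big(d_j(Z)+\|u_j\|\big)+(W_{j,\beta,k}-C''\tau)_+.$$
If $Zv_j=0$, the first term alone is a bound. The Euclidean norm over $j$ is therefore at most
$$\sup_{h\in\mathcal H}|\langle g,\sigma(h)\rangle|+C+\Xi.$$
This expression does not depend on $Z$ or $U$, and its expectation is at most $C$. $\square$

## B Proof of Lemma 5

By (7), $N\le m/L^9$. Item 1 holds with probability $1-o(1)$ by the singular value bound for independent sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1). The event $\mathcal E$ also has probability $1-o(1)$. Write $t_u,\kappa_u,\nu_u$ for the three scalars evaluated at $k=u$.

**Item 2.** Condition on $Q^0$, $V^0$ and the sample. The vectors $\sigma(V^0u)$ and $\sigma(-V^0u)$ are orthogonal. Thus, at $\theta^0$, the variables $t_u,\kappa_u,\nu_u$ are independent centered Gaussians. With probability $1-o(1)$, their variances are asymptotic to $1/m$, $1/(2m)$ and $1/(2m)$. All three therefore lie in $[2/\sqrt m,3/\sqrt m]$ with probability bounded below.

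Under the same conditioning, $t_n-t_u$, $\kappa_n-\kappa_u$ and $\nu_n-\nu_u$ are centered Gaussians. When $\|Q^0\|,\|V^0\|\le3$, their standard deviations are at most $C\epsilon/\sqrt m$. By a union bound, with probability $1-o(1)$ all of them have magnitude at most
$$C\epsilon\sqrt{L/m}=o(m^{-1/2}).\tag{13}$$

**Item 3.** Let $g_t,g_\kappa,g_\nu$ be the gradients of $t_u,\kappa_u,\nu_u$ at $\theta^0$. In the $(Q,K)$ and $(V,w)$ coordinates respectively,
$$\nabla t=-(Kkk^\top,Qkk^\top),\qquad\nabla\kappa=(\Sigma wk^\top,\sigma(Vk)),\qquad\nabla\nu=(-\Sigma'wk^\top,\sigma(-Vk)).$$
The three reference vectors have disjoint supports. The law of large numbers gives their norms, as well as $\|K^0u\|^2\to1$ and $\|\Sigma^0w^0\|^2\to1/2$. Here $\Sigma^0$ is the activation pattern of $V^0u$.

All factors except $\Sigma$ and $\Sigma'$ are Lipschitz in $(\theta,k)$ on the region considered. On $\mathcal B$ we have $\|Vk_n-V^0u\|\le\delta:=CL^{-1/4}$. A ReLU derivative can change only at a coordinate that starts within $\sqrt{\delta/m}$ of zero or moves by at least that much. With probability $1-o(1)$ there are $o(m)$ coordinates of the first kind. There are at most $\delta m$ of the second kind.

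With probability $1-o(1)$, every index set $I$ satisfies $\|w_I^0\|^2\le\sqrt{|I|}\,\|w^0\|_4^2\le C\sqrt{|I|/m}$. Changes of activation pattern therefore contribute $o(1)$, uniformly. This proves item 3.

**Item 4 for $t$.** By (13), $\|t^\circ\|\le C\epsilon\sqrt{NL/m}\le C\epsilon L^{-1/2}$ at $\theta^0$. Put $B=K^\top Q-K^{0\top}Q^0$, so that $\|B\|_F\le C\|\theta-\theta^0\|$. Up to a term common to all $n$, the change in $-t_n$ is
$$\epsilon e_n^\top(B+B^\top)u+\epsilon^2e_n^\top Be_n.$$
Since $\|E\|\le2$, this vector has Euclidean norm at most $C\epsilon\|B\|_F$.

**Item 4 for $\kappa$.** In $\kappa_n=w^\top\sigma(Vu+\epsilon Ve_n)$, replace $Ve_n$ by $V^0e_n$. This changes the vector $\kappa$ by at most $C\epsilon\|(V-V^0)E\|_F\le C\epsilon$.

Given $E$, the rows $g_j$ of $\sqrt m\,V^0E$ are independent $\mathcal N(0,E^\top E)$ vectors. For $\omega\perp\mathbf1$, define
$$F_j(\omega)=\sup_{x\in\mathbb R}\Big|\sum_n\omega_n\sigma(x+g_{jn})\Big|,\qquad\|\omega\|_*^2=\frac1m\sum_jF_j(\omega)^2.$$
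By homogeneity and Cauchy–Schwarz, it suffices to show that $\|\omega\|_*\le C$ for all unit $\omega\perp\mathbf1$.

Fix such an $\omega$. Integrating the derivative in $x$ gives
$$F_j(\omega)\le\int_{\mathbb R}\Big|\sum_n\omega_n\mathbf1\{g_{jn}>x\}\Big|\,dx.$$
The inner sum has mean zero. Let $p(x)=\mathbb P(\mathcal N(0,1)>x)$. By the Hermite expansion, the covariance matrix of the indicators is $p(x)(1-p(x))$ times a convex combination of positive entrywise powers of $E^\top E$. The matrix $E^\top E$ is positive semidefinite with unit diagonal, so Schur's product bound shows that each such power has operator norm at most $4$. Hence
$$\mathbb EF_j(\omega)\le2\int_{\mathbb R}\sqrt{p(x)(1-p(x))}\,dx\le C.$$

The function $F_j(\omega)$ is 1-Lipschitz in $g_j$, so Gaussian concentration gives $\mathbb Ee^{cF_j(\omega)^2}\le2$. By independence, $\mathbb P(\|\omega\|_*>C)\le10^{-m}$ for large $C$.

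Finally, $\|\cdot\|_*$ is a seminorm on $\mathbf1^\perp$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^N\le5^m$, gives the uniform bound with probability $1-o(1)$.

One event used above has probability bounded below, and all the others have probability $1-o(1)$. Their intersection has probability at least some absolute $p_0>0$. $\square$
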